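# Worst-Case Risk of SL-PAM Started at the Noisy Image: A Polynomial Gap to the Discrete Mumford–Shah Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semi-Linearized Proximal Alternating Minimization (SL-PAM) algorithm of Foare, Pustelnik and Condat converges to a critical point of a discrete Mumford–Shah functional. We show that this point can be polynomially less accurate than a global minimizer, for every deterministic tuning. We consider gray-scale piecewise smooth images with $N$ pixels in white Gaussian noise of fixed variance. The algorithm has constant stepsizes, starts from the noisy image with all contours active, and runs to convergence. A suitably tuned global minimizer has worst-case mean squared error $O(N^{-1/2}\log N)$, which is minimax up to the logarithm. With the $\ell_0$ penalization, the best worst-case error of SL-PAM is $N^{-1/3+o(1)}$, the rate of a linear filter. With the $\ell_1$ and quadratic-$\ell_1$ penalizations, it is at least $N^{-1/2+c_*}$ for an absolute $c_*>0$. It is at least $N^{-2/5-o(1)}$ if one tuning must serve two noise levels whose ratio is a large absolute constant.

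**Keywords** – Mumford–Shah, denoising, proximal algorithms, nonconvex optimization, minimax risk, lower bounds.

## 1 Introduction

Nonconvex variational models can smooth an image without blurring its contours. They are usually minimized by descent methods, which are only guaranteed to find critical points. One would like to know how much accuracy this costs.

We study this question for the degradation model
$$z=\bar u+\sigma\xi, \tag{1}$$
where $\bar u$ is an $n\times n$ image, $N=n^2$, $\xi$ is a standard Gaussian vector, and $\sigma>0$ is fixed. The Mumford–Shah model [2] estimates $\bar u$ together with its contours. Foare, Pustelnik and Condat [1] proposed a discrete version, called D-MS, with nonsmooth contour penalizations, and proved that their SL-PAM algorithm converges to a critical point. In their experiments, the best starting point is the noisy image with all contours active, and all tested initializations reach the same objective value. One might therefore hope that a well-tuned SL-PAM is as accurate as a global minimizer. We prove that, in the worst case, it is not.

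**Related works.** Local minima of the weak membrane motivated the continuation method of Blake and Zisserman [3], who also computed contrast thresholds for that model. The results of [1, 4, 5, 6] concern the convergence of iterates, and [7] addresses the selection of the D-MS parameters. Risk bounds are known for global minimizers of the one-dimensional Potts functional [8] and for total variation denoising [9, 10].

The closest lower bounds concern explicit filters. Arias-Castro and Donoho [11] showed that median filtering has the rate of linear filtering at a fixed noise level. Nonlocal means and related filters are analyzed in [12, 13]. Zhang, Wainwright and Jordan [14] obtained slow rates for local optima in sparse regression, using a specially constructed design. Here the design is the identity, and we must control the limit of a nonlinear iteration. We know of no earlier risk lower bound for SL-PAM. An essential tool is the "sharing tea" inequality of Gollin et al. [15], which extends work of Häggström [16].

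**Contributions and outline.** For the initialization and stepsizes specified in Section 3, we 1) determine the risk exponent of SL-PAM with the $\ell_0$ penalization, and 2) prove a polynomial gap to the global minimizer for the two other penalizations of [1]. The obstruction is a conflict between two tasks: parameters that remove isolated noise peaks also erase long contours of low contrast.

Section 2 presents the model and the benchmark. Section 3 gives the algorithm and the main result, which is proved in Section 4. The proofs of the lemmas are in the Appendix.

## 2 Discrete Mumford–Shah model

Let $V=\{1,\dots,n\}^2$, let $\mathbb E$ be the set of its horizontal and vertical edges, and let $D$ be the finite difference operator, so that $\|D\|^2<8$. Norms without a subscript are Euclidean.

**Problem 1.** *For $\beta,\lambda>0$, minimize over $u\in\mathbb R^V$ and $e\in\mathbb R^{\mathbb E}$*
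$$\Psi(u,e)=\tfrac12\|u-z\|^2+\beta\|(1-e)\odot Du\|^2+\lambda\sum_i\rho(e_i).$$
*Here $\rho(e)$ is $1_{e\ne0}$ (the $\ell_0$ case), $|e|$ (the $\ell_1$ case), or $\max\{|e|,e^2/(4\epsilon)\}$ with $\epsilon>0$ (the quadratic-$\ell_1$ case).*

We call the last two the *convex cases*. The image class is the one the functional is designed for:
$$\mathcal C=\Big\{\bar u\in[-1,1]^V:\ \sum_{i\notin K}(D\bar u)_i^2\le1\ \text{ for some }K\subset\mathbb E,\ |K|\le n\Big\}.$$
The risk of an estimator $\widehat u$ is
$$R_\sigma(\widehat u)=\sup_{\bar u\in\mathcal C}N^{-1}\,\mathrm E\|\widehat u-\bar u\|^2 .$$
The class allows arbitrary values in $[-1,1]$ on $\lfloor n/4\rfloor$ given pixels, so no estimator has risk of smaller order than $N^{-1/2}$.

**Proposition 1.** *In each of the three cases, let $\beta=n$ and $\lambda\rho(1)=C\sigma^2\log n$, with $C$ a large absolute constant. A global minimizer $u^*$ satisfies $R_{\sigma'}(u^*)=O(N^{-1/2}\log N)$, uniformly over $\sigma'\le\sigma$.*

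The proof, a standard complexity-penalization argument in the spirit of [17], is in Appendix 6.2.

## 3 Algorithm

### 3.1 SL-PAM and its risk

For Problem 1, the scheme [1, Algorithm 2], with the initialization found best in [1], is as follows.

> **Algorithm 1 (SL-PAM).** Set $u^{[0]}=z$ and $e^{[0]}=1$. For $k\in\mathbb N$:
>
> - $a^{[k]}=2\beta(1-e^{[k]})^2$;
> - $u^{[k+1]}=\big(z+cu^{[k]}-D^\top(a^{[k]}\odot Du^{[k]})\big)/(1+c)$;
> - $e_i^{[k+1]}\in\operatorname{argmin}_e\ \beta(1-e)^2(Du^{[k+1]})_i^2+\lambda\rho(e)+\frac d2(e-e_i^{[k]})^2$ for each $i$.

**Assumption 1.** *The parameters $\beta,\lambda,\epsilon,c,d>0$ are deterministic and do not vary with $k$. They may depend arbitrarily on $n$ and $\sigma$, subject to $c\ge16\beta$.*

The $u$-gradient of the coupling term has Lipschitz bound $2\beta\|D\|^2$. Taking $c$ to be any fixed multiple $\gamma>1$ of this bound gives $c\ge16\beta$ for large $n$.

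We have $0\le e^{[k]}\le1$, and $u^{[k]}$ is bounded by Lemma 2 below. By [1, Proposition 2], bounded SL-PAM iterates for this semi-algebraic objective converge. Denote the limit by $(\widehat u,\widehat e)$, and put $t=D\widehat u$ and $a=2\beta(1-\widehat e)^2$. Then
$$\widehat u+D^\top(a\odot t)=z. \tag{2}$$

**Proposition 2.** *There are absolute constants $c_*>0$ and $A>1$ with the following property. Fix $\sigma,\nu>0$. For all sufficiently large $n$ and all parameters satisfying Assumption 1, the limit of Algorithm 1 satisfies:*

*i) $R_\sigma(\widehat u)\ge N^{-1/3-\nu}$ in the $\ell_0$ case;*

*ii) $R_\sigma(\widehat u)\ge N^{-1/2+c_*}$ in the convex cases;*

*iii) $\max\{R_\sigma(\widehat u),R_{\sigma/A}(\widehat u)\}\ge N^{-2/5-\nu}$ in the convex cases, with the same parameters at both noise levels.*

*Conversely, in each case some admissible parameters give $\sup_{\sigma'\le\sigma}R_{\sigma'}(\widehat u)=O(N^{-1/3})$.*

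The upper bound is obtained by taking $\lambda$ so large that no contour survives. In the $\ell_0$ case, contour detection therefore does not improve the risk exponent at all.

### 3.2 The effective threshold

Define $g=\sqrt{(\lambda-d/2)_+/\beta}$ in the $\ell_0$ case. In the convex cases, define $g=\beta^{1/4}\tau$, where $\tau^2=\lambda\rho'(1^-)/(2\beta)$. This one number governs both the survival of large jumps and the removal of small ones.

**Lemma 1.**

*i) If $T>g$ and $|(Du^{[j]})_i|\ge T$ for $1\le j\le k$, then $a_i^{[k]}\le2g^4/T^4$.*

*ii) In the $\ell_0$ case, $a_i=2\beta$ whenever $|t_i|<g$. In the convex cases, $a_i\ge\frac18\min\{\beta,g^4/t_i^4\}$. In all cases,*
$$a_it_i^2+t_i^2\ge\tfrac18\min\{\beta t_i^2,g^2\}. \tag{3}$$

*iii) If $\beta\ge1$, then $g^2\widehat e_i\le2\min\{\beta t_i^2,g^2\}$.*

The proof is in Appendix 6.3.

### 3.3 SL-PAM as an averaging process

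The weights $a^{[k]}$ depend on the noise in a complicated way. The following bounds hold whatever their history.

**Lemma 2.** *We have $u^{[k]}=W^{[k]}z$, where $W^{[k]}$ is a doubly stochastic matrix, depending on $z$, with the following properties.*

*i) If $a_i^{[j]}\le\zeta$ for all $j<k$ and all edges $i$ leaving $S\subset V$, then $\sum_{y\notin S}W^{[k]}(x,y)\le4\zeta$ for $x\in S$.*

*ii) If $\beta\ge1$, then*
$$W^{[k]}(x,y)\le\Omega(x,y):=\min\Big\{\frac1{1+|x-y|_1},\ 2e^{-|x-y|_1/\sqrt{32\beta}}\Big\}.$$

The proof is in Appendix 6.4.

## 4 Lower bounds

We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $\lessapprox$ for inequalities up to a fixed power of $\log n$. "W.h.p." means with probability tending to one. Throughout, $n$ is large, and all estimates are uniform in the parameters of Assumption 1.

Fix $s>0$ and $0<\eta\le1/100$ with $3s+5\eta<1$. We argue by contradiction from
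$$\mathrm E\|\widehat u-\bar u\|^2\le n^{1+s}\quad\text{for all }\bar u\in\mathcal C. \tag{H}$$
Under (H), the event $\mathcal A=\{\|\widehat u-\bar u\|^2\le2n^{1+s}\}$ has probability at least $1/2$. It therefore meets every event that holds w.h.p. We also set
$$X=\|\widehat u\|^2+\sum_ia_it_i^2 .$$

The proof has three steps: (H) constrains the parameters, a faint stripe can then be preserved only by a long contour, and no such contour exists.

### 4.1 Constraints on the parameters

**Lemma 3.** *If (H) holds at noise level $\sigma$, then:*

*i) $g\ge(\log n)^{-2}$;*

*ii) $n^{1-s-\eta}\le\beta\le n^{1+s+2\eta}$;*

*iii) $g\ge g_0\sigma\sqrt{\log n}$, where $g_0\in(0,1]$ depends only on $s$ and $\eta$, and is an absolute constant for $s\le1/5$.*

The proof is in Appendix 6.5. We assume these conclusions in the rest of the section.

### 4.2 A faint stripe requires a long contour

Set
$$\kappa=\min\Big\{\frac{g_0^2}{20000},\frac1{30},\frac{1-3s-5\eta}4\Big\},\qquad m=\lceil n^\kappa\rceil,\qquad w=\lfloor m^2/2\rfloor,\qquad\theta=n^{-\kappa/3}.$$
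Let $r\asymp\sqrt\beta\,n^{-\eta}$ be a multiple of $w$, and let $\delta^2=n^{s+\eta}/r$. The *stripe* is the image equal to $\delta$ on the first $r$ columns and to zero elsewhere. It belongs to $\mathcal C$, and
$$\|\bar u\|^2=nr\delta^2=n^{1+s+\eta},\qquad \delta^2\lesssim n^{(3s+5\eta-1)/2}\le n^{-2\kappa}. \tag{4}$$

Call an edge *soft* if $a_i<\beta/8$. Call a set of edges *sparse* if every rectangle of $w$ rows and $2w$ columns contains at most $w/20$ of them.

**Lemma 4.** *For the stripe at any noise level at most $\sigma$, the following holds w.h.p. If $\mathcal A$ occurs, then $X\lessapprox n^{1+s+\eta}$, and at least $n/50$ soft edges lie outside any sparse set.*

The proof is in Appendix 6.6.

### 4.3 Absence of a long contour

Without noise, the jumps would be at most $\delta$. With noise, a critical point might insulate the stripe behind a wall of outlying pixels. The next two lemmas limit such walls.

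**Lemma 5.** *For the stripe at noise level $\sigma$, w.h.p. every set of $\ell_\infty$-diameter at most $m^2$ contains fewer than $m$ pixels with $|\widehat u_x|>\theta$. In particular, $\{i:|t_i|>2\theta\}$ is sparse.*

**Lemma 6.** *There is an absolute $A>1$ such that, in the convex cases with $5s+7\eta<1$, the stripe at noise level $\sigma/A$ gives w.h.p. only $o(n)$ soft edges whenever $\mathcal A$ occurs.*

The proofs are in Appendices 6.7 and 6.8.

### 4.4 Proof of Proposition 2

Under (H), Lemmas 4 and 5 give a realization with at least $n/50$ soft edges satisfying $|t_i|\le2\theta$.

i) In the $\ell_0$ case there is no such edge, because $2\theta<g$. Thus (H) fails for every $s<1/3$, that is, $R_\sigma(\widehat u)>N^{(s-1)/2}$.

ii) In the convex cases, a soft edge satisfies $a_it_i^2\ge g^4/(8t_i^2)$. For every $T>0$,
$$\#\{i\text{ soft}:|t_i|\le T\}\le8T^2X/g^4. \tag{5}$$
For $s\le1/5$ the number $\kappa$ is an absolute constant, so we may take $s=\eta=\kappa/4$. With $T=2\theta$, the count in (5) is $\lessapprox n^{1-\kappa/6}$, a contradiction. This gives $c_*=\kappa/8$.

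iii) Take any $s<1/5$ and $\eta$ with $5s+7\eta<1$. If (H) holds at both noise levels, Lemma 6 contradicts Lemma 4 applied with the empty sparse set.

For the upper bound, take $\beta=n^{2/3}$, $c=16\beta$, $d=1$ and $\lambda=n^4$. If $\|z\|_\infty\le n/2$, then $|t_i|\le n$ and $\widehat e=0$, so $\widehat u=(I+2\beta D^\top D)^{-1}z$. The complementary event contributes negligibly, since $\|\widehat u\|_\infty\le\|z\|_\infty$.

This linear filter has total variance $O(N/\beta)$; see Appendix 6.1. Its squared bias is at most $\|v-\bar u\|^2+2\beta\|Dv\|^2$ for any $v$. Let $v$ be the moving average of $\bar u$, extended by reflection, over squares of side $\asymp\sqrt\beta$. Since $\|D\bar u\|_1\le4n$, we have
$$\|v-\bar u\|_1\lesssim n\sqrt\beta,\qquad\|Dv\|_1\lesssim n,\qquad\|Dv\|_\infty\lesssim\beta^{-1/2}.$$
The total error is $O(N/\beta+n\sqrt\beta)=O(N^{2/3})$. ∎

## 5 Conclusion

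Under Assumption 1 and from the initialization $(z,1)$, the convergence theorem of [1] cannot be strengthened to give the worst-case accuracy of a global minimizer. For the $\ell_0$ penalization, the best risk exponent is exactly $1/3$. For the convex penalizations, the gap is polynomial, but the constant $c_*$ obtained here is very small and the exact exponent remains open. The results do not cover early stopping, other initializations, data-driven tuning, or continuation in the parameters.

## 6 Appendix

### 6.1 Gaussian and energy estimates

For $0\preceq H\preceq I$ we have $\mathrm E\exp(\langle\xi,H\xi\rangle/4)\le\exp(\operatorname{tr}H/2)$. Hence
$$\mathrm P\big(\langle\xi,H\xi\rangle>2\operatorname{tr}H+4y\big)\le e^{-y}. \tag{6}$$
For $\mu>0$ and $B\subset\mathbb E$, define the symmetric matrix $M_B$ by
$$\langle f,M_Bf\rangle=Q_B(f):=\|f\|^2+\mu\sum_{i\notin B}(Df)_i^2,$$
and put $M=M_\emptyset$.

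**Lemma 7.** *There is an absolute $C_0\ge1$ such that, for each $\mu$, with probability at least $1-n^{-8}$, all $B$ and $f$ satisfy*
$$\langle\xi-M_BM^{-1}\xi,f\rangle^2\le C_0|B|\log n\;Q_B(f), \tag{7}$$
$$\langle\xi,f\rangle^2\le C_0(1+N/\mu+|B|)\log n\;Q_B(f). \tag{8}$$
*If $1\le\mu\le n^{3/2}$, then w.h.p., for $j=1,2$,*
$$\|M^{-1}\xi\|^2\asymp N/\mu,\qquad\|M^{-1}\xi\|_\infty\lessapprox\mu^{-1/2},\qquad\|DM^{-j}\xi\|_\infty\lessapprox\mu^{-1}. \tag{9}$$

*Proof.* The normalized eigenvectors $\phi$ of $D^\top D$ are products of cosines. Their eigenvalues are $\omega^2\asymp(j^2+k^2)/N$, for $0\le j,k<n$, and $\|\phi\|_\infty\le2/n$, $\|D\phi\|_\infty\le2\omega/n$. Summation gives $\operatorname{tr}M^{-1}\lesssim1+(N/\mu)\log n$ and, for $1\le\mu\le N$,
$$\operatorname{tr}M^{-2}\asymp N/\mu,\qquad\sum\omega^2(1+\mu\omega^2)^{-2}\lesssim N\mu^{-2}\log n.$$
Chebyshev's inequality and a union bound over Gaussian coordinates give (9).

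Since $I\preceq M_B\preceq M$, the matrix
$$K_B=M_B^{-1/2}(M-M_B)M^{-1}=M_B^{-1/2}-M_B^{1/2}M^{-1}$$
has norm at most $2$ and rank at most $|B|$. For $B\neq\emptyset$, apply (6) to $K_B^\top K_B/4$ with $y=12|B|\log n$. There are at most $n^{3k}$ sets of size $k$, so a union bound and Cauchy–Schwarz give (7).

Finally, $\langle M_BM^{-1}\xi,f\rangle^2\le\langle\xi,M^{-1}\xi\rangle Q_B(f)$. Applying (6) to $M^{-1}$ with $y=9\log n$ gives (8). ∎

Summing (3) yields
$$\sum_i\min\{\beta t_i^2,g^2\}\le64X. \tag{10}$$

**Lemma 8.** *If $g\ge(\log n)^{-2}$ and the noise level is at most $\sigma$, then w.h.p.*
$$X\lessapprox Y:=\|\bar u\|^2+\|\widehat u\|^2+N/\beta+1.$$

*Proof.* By (2), $X=\langle z,\widehat u\rangle\le Y+\sigma|\langle\xi,\widehat u\rangle|$. Put $L=\log n$, and apply (8) with $\mu=\beta/L^6$ and $B=\{i:\beta t_i^2>g^2\}$. Using (10),
$$(X-Y)_+^2\lesssim L\,(L^6Y+L^4X)(Y+L^{-6}X).$$
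The coefficient of $X^2$ on the right tends to zero, and the claim follows. ∎

### 6.2 Proof of Proposition 1

Let $\Lambda=\lambda\rho(1)$ and $J(u)=\sum_i\min\{\beta(Du)_i^2,\Lambda\}$. Since $\rho(e)\ge\rho(1)e^2$ on $[0,1]$, minimizing over $e$ leaves a regularizer between $J/2$ and $J$. With $h=u^*-\bar u$, optimality gives
$$\tfrac12\|h\|^2+\tfrac12J(u^*)\le J(\bar u)+\sigma|\langle\xi,h\rangle|.$$
Also $J(h)\le2J(u^*)+2J(\bar u)$. Put $S=\|h\|^2+J(h)$, and apply (8) with $\mu=\beta$ and $B=\{i:\beta(Dh)_i^2>\Lambda\}$:
$$S/4\le\tfrac32J(\bar u)+\sigma\sqrt{C_0\log n\,(1+n+S/\Lambda)\,S}.$$
We have $J(\bar u)\le n+n\Lambda$. For $C$ large, it follows that $S\lesssim n\log n$. On the exceptional event, comparison with $(0,0)$ gives $\|u^*\|\le2\|z\|$, so its contribution is negligible. ∎

### 6.3 Proof of Lemma 1

*The $\ell_0$ case.* Suppose $e_i^{[k]}=1$ and the new difference exceeds $g$ in modulus. Then $e=1$ costs $\lambda$, and every other value costs more. This proves i). If $|t_i|<g$, then $e=0$ eventually costs less than $\lambda$, so $\widehat e_i=0$. This gives ii) and iii).

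*The convex cases.* The optimality condition is
$$2\beta(1-e_i^{[k+1]})(Du^{[k+1]})_i^2+d(e_i^{[k]}-e_i^{[k+1]})\in\lambda\,\partial\rho(e_i^{[k+1]}).$$
If $e_i^{[k+1]}<e_i^{[k]}$, it implies $(1-e_i^{[k+1]})(Du^{[k+1]})_i^2\le\tau^2$. By induction $1-e_i^{[k]}\le\tau^2/T^2$, which proves i).

For $e\in(0,1]$, every subgradient is at least $\rho(e)/e\ge e\rho'(1^-)/2$. Passing to the limit gives
$$(1-\widehat e_i)t_i^2\ge\tau^2\widehat e_i/2 .$$
This proves iii). It also shows that either $\widehat e_i\le1/2$ or $1-\widehat e_i\ge\tau^2/(4t_i^2)$, which gives the bound on $a_i$. Inequality (3) follows from the arithmetic–geometric mean inequality. ∎

### 6.4 Proof of Lemma 2

Put $P_k=I-c^{-1}D^\top\operatorname{diag}(a^{[k]})D$, and define
$$W^{[0]}=I,\qquad(1+c)W^{[k+1]}=I+cP_kW^{[k]}.$$
These matrices are doubly stochastic, and $u^{[k]}=W^{[k]}z$.

i) Let $v^{[j]}=W^{[j]}1_{V\setminus S}\in[0,1]^V$. For $x\in S$ we have $(1+c)v_x^{[j+1]}\le c\max_Sv^{[j]}+4\zeta$. The claim follows by induction.

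ii) Split $\mathbb E$ into four matchings and choose one uniformly at random. On each of its edges $i$, with probability $a_i^{[k]}/(2\beta)$, replace both endpoint values by their mean. Call this operator $G$. Then $P_k=(1-q)I+q\,\mathrm EG$, where $q=16\beta/c\le1$.

Column $y$ of $W^{[k]}$ is therefore a convex combination of vectors obtained from $1_{\{y\}}$ by finitely many edge averagings. By [15, Theorem 1.1], any such vector has value at most $1/(1+\operatorname{dist}(x,y))$ at $x$. This is the first bound.

For the second, let $\alpha=(32\beta)^{-1/2}$ and use the Euclidean norm weighted by $e^{\alpha|x-y|_1}$. In this norm an edge averaging has operator norm $\cosh\alpha$, so $G$ has norm at most $\cosh\alpha$. Hence $P_k$ has norm at most $1+q\alpha^2=1+1/(2c)$. By induction, column $y$ of $W^{[k]}$ has weighted norm at most $2$. ∎

### 6.5 Proof of Lemma 3

Let $Z=10\sigma\sqrt{\log n}$. For $\bar u=0$, we have $\|z\|_\infty\le Z/2$ outside an event of probability $n^{-10}$.

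**i)** Suppose $g<(\log n)^{-2}$, and take $\bar u=0$. Put $T=(\log n)^{-5/4}$ and $\zeta=2g^4/T^4$. Then $T>g$ and $4\zeta Z\le T$.

For $S\subset V$, let $I(S)=[\min_Sz-T,\ \max_Sz+T]$. Start from the partition into singletons. While two adjacent parts have intervals at distance less than $T$, merge them. Each part $S$ is connected, and $z$ oscillates on it by at most $3T(|S|-1)$.

Let $l=\lceil\log n\rceil$. If some part reaches size $l$, the first to do so has size $j\in[l,2l]$. There are at most $N16^j$ connected sets of size $j$. Since $Tl\to0$, this event has probability at most
$$\sum_{j=l}^{2l}N16^j(12Tl/\sigma)^{j-1}\longrightarrow0 .$$

For the final partition, we claim that $u_x^{[k]}\in I(S)$ for all $k$ and $x\in S$. If this holds before time $k$, all differences between parts have been at least $T$. Lemmas 1-i) and 2-i) then put $u_x^{[k]}$ within $4\zeta Z\le T$ of $[\min_Sz,\max_Sz]$, which proves the claim. Thus w.h.p. $\|\widehat u-z\|_\infty\le3Tl\to0$, contradicting (H).

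**ii), lower bound.** Take $\bar u=0$. If $\beta<1$, then (2) gives $\|\widehat u\|\ge\|z\|/17$, contradicting (H).

Suppose $1\le\beta<n^{1-s-\eta}$. On $\mathcal A$, Lemma 8 gives $X\lessapprox N/\beta$. Lemma 1-iii) and (10) then give $\|\widehat e\|^2\lessapprox N/\beta$. With $\mu=\beta$, equation (2) reads
$$z=(2M-I)\widehat u-D^\top\big((2\beta-a)\odot t\big),\qquad0\le2\beta-a_i\le4\beta\widehat e_i .$$
Take the inner product with $M^{-2}z$ and use (9):
$$N/\beta\asymp\|M^{-1}z\|^2\le2\|\widehat u\|\|M^{-1}z\|+4\beta\|\widehat e\|\|t\|\,\|DM^{-2}z\|_\infty\lessapprox\|\widehat u\|\sqrt{N/\beta}.$$
Hence $n^{1+s+\eta}\lessapprox\|\widehat u\|^2$, which is impossible on $\mathcal A$.

**ii), upper bound.** Suppose $\beta>n^{1+s+2\eta}$. Let $l=n^{(1+s+\eta)/2}$ and $h=l/(10n)$, and take
$$\bar u_x=h\cos\big(\pi\lceil n/l\rceil(x_1-\tfrac12)/n\big).$$
This is an eigenvector of $D^\top D$ with eigenvalue $\omega^2\asymp l^{-2}$. It belongs to $\mathcal C$, with $\|\bar u\|^2\asymp l^2$ and $\|D\bar u\|_\infty\le h\omega$.

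Let $v$ be $\widehat u$ clipped to $[-h,h]$. On $\mathcal A$ we have $\|v-\bar u\|=o(l)$ and, by Lemma 8, $X\lessapprox l^2$. Splitting the edges according to the minimum in (10) gives $\|Dv\|_1\lessapprox n\sqrt{X/\beta}+hX$. Therefore
$$l^2\lesssim\langle\bar u,v\rangle=\omega^{-2}\langle D\bar u,Dv\rangle\le\frac h\omega\|Dv\|_1\lessapprox l^2\Big(\frac l{\sqrt\beta}+\frac{l^3}{n^2}\Big).$$
Both terms in parentheses are polynomially small, a contradiction.

**iii)** Take $\bar u=0$ and choose $(1+s+2\eta)/2<s_1<s_2<1-s$. For $s\le1/5$, take $s_1=0.7$ and $s_2=0.75$. Put
$$h_j=\sigma\sqrt{2s_j\log n},\qquad T=(h_2-h_1)/4,\qquad\zeta=2g^4/T^4.$$
Both $T$ and $Z$ are fixed multiples of $\sigma\sqrt{\log n}$. For a suitable $g_0=g_0(s_1,s_2)$, the inequality $g<g_0\sigma\sqrt{\log n}$ therefore implies $T>g$ and $4\zeta Z\le T$. Suppose it holds.

Fix a pixel $p$. Consider the event that $\|z\|_\infty\le Z/2$, that $z_p\ge h_2$, and that
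$$\sum_{x\ne p}\Omega(y,x)(z_x-h_1)_+\le1\quad\text{for every neighbor }y\text{ of }p. \tag{11}$$
Each sum is independent of $z_p$. Its mean is $\lessapprox\sqrt\beta\,n^{-s_1}$, which is polynomially small by ii). The event thus has probability at least $n^{-s_2-o(1)}$.

On this event, we claim that for all $k$ and all neighbors $y$,
$$u_p^{[k]}\ge h_2-T,\qquad u_y^{[k]}\le h_1+1+T.$$
If this holds before time $k$, the differences at $p$ have been at least $2T-1\ge T$. Lemmas 1-i) and 2-i) give $W^{[k]}(p,p)\ge1-4\zeta$, which proves the first inequality. Columns sum to one, so $W^{[k]}(y,p)\le4\zeta$. The second inequality now follows from Lemma 2-ii), (11), and
$$u_y^{[k]}\le h_1+\sum_xW^{[k]}(y,x)(z_x-h_1)_+ .$$
Summing over $p$ gives $\mathrm E\|\widehat u\|^2\ge n^{2-s_2-o(1)}$, contradicting (H). ∎

### 6.6 Proof of Lemma 4

The bound on $X$ follows from Lemma 8, Lemma 3-ii) and (4).

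Cut the first $2r$ columns into $\lfloor n/w\rfloor$ horizontal bands of $w\times w$ cells. Call a band *regular* if it has a cell inside the stripe where at least half the pixels satisfy $\widehat u\ge3\delta/4$, and a cell outside where at least half satisfy $\widehat u\le\delta/4$. Any other band contributes at least $rw\delta^2/32$ to the squared error. On $\mathcal A$, all but $o(n/w)$ bands are therefore regular.

Fix a regular band and a level $\ell\in(\delta/4,3\delta/4)$. In the union of some two adjacent cells, the set $\{\widehat u>\ell\}$ has density between $1/4$ and $3/4$. At least $w/10$ edges of this rectangle cross the level. Otherwise the indicator of the set would be constant on nine tenths of the rows and on some column, with a common value. At least $w/20$ of the crossing edges lie outside a given sparse set $E_0$.

Integrating over $\ell$ and summing over the bands gives
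$$\sum_{i\notin E_0}\min\{|t_i|,\delta\}\ge(1-o(1))\,n\delta/40,$$
where the sum runs over the at most $4nr$ edges of the first $2r$ columns. The edges that are not soft contribute at most
$$\sqrt{32nrX/\beta}\lessapprox n\delta\,r/\sqrt\beta\lesssim n^{1-\eta}\delta .$$
Each soft edge contributes at most $\delta$, so there are at least $n/50$ of them. ∎

### 6.7 Proof of Lemma 5

We use a level-set argument in the manner of De Giorgi.

*Noise on blocks.* Let $b=m^3$, and tile $V$ by rectangular blocks with sides in $[b,2b]$. Given a block and a set $B$ of its edges, let $\Pi$ project onto the functions that are constant on each component of the block after $B$ is removed. Its rank is at most $|B|+1$, and there are at most $(8b^2)^k$ sets $B$ of size $k$. Apply (6) with $y=|B|\log(16b^2)+3\log n$. W.h.p., for all blocks and all $B$,
$$\|\Pi\xi\|^2\le(30\kappa|B|+13)\log n. \tag{12}$$
We also have $\|\xi\|_\infty\lessapprox1$ w.h.p.

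*Choice of a cluster.* Suppose the conclusion fails. Link two pixels when their $\ell_\infty$-distance is at most $m^2$. Put $J=\lceil\log_2N\rceil$ and $\Delta=\theta/(J+1)$. For $1\le j\le J+1$, let $C_j$ be the linked component of $\{|\widehat u|>j\Delta\}$ containing the $m$ offending pixels. These sets are nested, so $|C_{j+1}|\ge|C_j|/2$ for some $j\le J$. Write $C=C_j$.

A walk along at most $2|C|$ links visits all of $C$, and any $m$ consecutive steps meet at most four blocks. Since $|C|\ge m$, the set $C$ meets at most $12|C|/m$ blocks.

*Choice of a level.* Put $g_*=g_0\sigma\sqrt{\log n}$ and $t_0=g_*/\sqrt\beta\lessapprox n^{-1/3}$. For $\ell\in[j\Delta,(j+1)\Delta]$, let $U=\{x\in C:|\widehat u_x|>\ell\}$, which contains $C_{j+1}$. Every grid neighbor of $U$ outside $U$ satisfies $|\widehat u|\le\ell$.

Let $B_0$ be the set of edges with exactly one endpoint in $U$ and $|t_i|\le t_0$. Each edge lies in $B_0$ for a set of levels of measure at most $t_0$. We can therefore fix $\ell$ with $|B_0|\le4|C|t_0/\Delta$. Let $B_1$ be the set of edges touching $U$ with $|t_i|>t_0$.

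*Testing the equation.* Put $f=\widehat u\,1_U$. On each edge touching $U$ we have $t_i(Df)_i\ge t_i^2/2$, and the sum of $t_i^2$ over these edges is at most $16\|f\|^2$. By (4), $\delta\le\Delta/4$, so $\langle\bar u,f\rangle\le\|f\|^2/4$. Testing (2) against $f$, and using (3) on $B_1$, gives
$$\tfrac12\|f\|^2+\frac{g_*^2}{512}|B_1|\le\sigma\langle\xi,f\rangle. \tag{13}$$

Remove $B_0\cup B_1$ from each block meeting $C$. Each remaining component is either disjoint from $U$ or contained in $U$. In the latter case $f$ oscillates on it by at most $4b^2t_0$. Decompose $f=\Pi f+(f-\Pi f)$ in each block. By (12) and Young's inequality,
$$\sigma\langle\xi,f\rangle\le\tfrac14\|f\|^2+\sigma^2\log n\Big(30\kappa(|B_0|+|B_1|)+\frac{156|C|}m\Big)+4\sigma\|\xi\|_\infty b^2t_0|C|.$$
Since $30\kappa\le g_0^2/512$, the term in $|B_1|$ is absorbed in (13). Also $\|f\|^2\ge\Delta^2|C|/2$. Dividing by $|C|$ yields
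$$n^{-2\kappa/3}\lessapprox\Delta^2\lessapprox t_0/\Delta+1/m+b^2t_0\lessapprox n^{-\kappa},$$
a contradiction.

Finally, an edge with $|t_i|>2\theta$ has an endpoint with $|\widehat u|>\theta$. A $w\times2w$ rectangle thus contains at most $4m\le w/20$ such edges. ∎

### 6.8 Proof of Lemma 6

Let $A^2=128C_0/g_0^2$ and $\sigma'=\sigma/A$. Let $B$ be the set of soft edges, split into $B_1$, where $|t_i|\le8\delta$, and its complement $B_2$. By (4), (5) and Lemma 4,
$$|B_1|\lessapprox n^{1+(5s+7\eta-1)/2},$$
so $|B_1|=o(n)$.

Put $f=\operatorname{sign}(\widehat u)(|\widehat u|-2\delta)_+$. Then $t_i(Df)_i\ge(Df)_i^2$ on every edge, and
$$\langle\widehat u-\bar u,f\rangle\ge\|f\|^2+\delta\|f\|_1.$$
On $B_2$ we have $|(Df)_i|\ge|t_i|/2$, and therefore
$$a_it_i(Df)_i+\frac{(Df)_i^2}{16}\ge\frac{g^4}{64(Df)_i^2}+\frac{(Df)_i^2}{16}\ge\frac{g^2}{16}.$$
Test (2) against $f$, use $\|Df\|^2/16\le\|f\|^2/2$, and take $\mu=\beta$:
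$$\delta\|f\|_1+\tfrac18Q_B(f)+\frac{g^2}{16}|B_2|\le\sigma'\langle\xi,f\rangle. \tag{14}$$

With $v=\sigma'M^{-1}\xi$, the right-hand side equals
$$\langle v,f\rangle+\beta\sum_{i\notin B}(Dv)_i(Df)_i+\langle\sigma'\xi-M_Bv,f\rangle .$$
By (9), $\|v\|_\infty\le\delta$, so the first term is at most $\delta\|f\|_1$. On $\mathcal A$, the support of $f$ has at most $2n^{1+s}/\delta^2\le nr$ pixels. By (9) and Cauchy–Schwarz, the second term is at most $\sqrt{F\,Q_B(f)}$, with $F\lessapprox nr/\beta\lesssim n^{2/3}$. The third term is bounded by (7). Young's inequality in (14) now gives
$$\frac{g^2}{16}|B_2|\le4F+4C_0\sigma'^2|B|\log n\le4F+\frac{g^2}{32}(|B_1|+|B_2|).$$
Hence $|B_2|\le|B_1|+128F/g^2=o(n)$. ∎
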